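\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Uniformly convergent variance-matched series for first-passage-time distributions of leaky neurons driven by white plus coloured noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The first-passage-time distribution of a leaky integrate-and-fire neuron is obtained as an exact series, for any Gaussian input that has a white component, continuous and absolutely integrable correlations, and a covariance bounded away from zero. The noise need not be weak, fast, slow, stationary or Markovian. The terms are iterated integrals of the transition kernel of a one-dimensional white noise neuron whose voltage has the same mean and variance. With explicit weights the series converges geometrically, and the relative error in the probability of having fired has a bound that does not depend on time, threshold, reset, leak or stimulus. The proof shows that, when variances are matched, a Gaussian survival probability continues to complex covariances as a limit of matrix elements of products of contractions. This also gives a two-sided multiplicative comparison between the firing probabilities of the two neurons. For the white plus Wiener input introduced by Houben, a variant of the series needs only the method of images, and its absolute error tends to zero uniformly in time.
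\end{abstract}

\section{Introduction}
The synaptic input to a neuron is correlated in time, and these correlations shape the statistics of its spikes. The standard model in which to study this effect is the leaky integrate-and-fire (LIF) neuron, whose voltage follows
\begin{equation}\label{eq:lif}
 \frac{dx}{dt}=-kx+m(t)+\sigma\eta(t),\qquad x(0)=x_0<x_c,
\end{equation}
until the first time $T$ at which it reaches the threshold $x_c$. Here $k\ge0$ is the leak, $\sigma>0$, and $m$ is a continuous stimulus, which can also absorb a continuously differentiable movement of the threshold. The noise is centred and Gaussian, with
\begin{equation}\label{eq:noise}
 \E[\eta(t)\eta(s)]=\delta(t-s)+c(t,s)
\end{equation}
for a continuous kernel $c$. The problem is to find the survival probability $S(t)=\Prob(T>t)$. If the voltage and the input both restart after a spike, $S$ also gives the inter-spike-interval distribution.

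For $c=0$ the voltage is a Markov process and the problem is classical. With constant input there is a closed form for $k=0$ \citep{Gerstein} and a Laplace transform for $k>0$ \citep{Siegert}, while time-dependent coefficients lead to one-dimensional integral equations \citep{DiNardo,Durbin}. For coloured noise there are approximations for short \citep{Brunel,Fourcaud,Moreno} and long \citep{Moreno,SchwalgerSG} correlation times and, without leak, for weak noise \citep{Lindner}. For Ornstein--Uhlenbeck input there is an integral equation for the firing rate \citep{Vreeswijk}. If the voltage is differentiable one has the Wiener--Rice series, which converges on bounded intervals under smoothness conditions \citep{Azais} and is in practice replaced by a decoupling ansatz \citep{Schwalger}.

The closest earlier approach is to perturb a Markov process. This was done formally for persistence exponents in \citep{Majumdar,Oerding}, and rigorously for the exponents of first-order autoregressive and moving-average sequences with a small parameter in \citep{AurzadaAR,AurzadaMA}. Walter, Pruessner and Salbreux \citep{Walter} expand the transform of $T$ in the strength of a coloured component, in a class of models that includes (\ref{eq:lif}) with constant input. They assume analyticity and calculate the first correction.

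A different starting point was proposed by Houben \citep{Houben}. For the input $dW/dt+rW$, with $W$ a Wiener process, Houben observed that the `eigen' colouring $r=k$ makes the voltage a Brownian motion plus an exponential. For $r\neq k$ Houben inserted the true variance of the voltage into the Brownian formulas, which amounts to replacing the neuron by a Markov process of equal mean and variance. The approximation was supported by simulations.

This letter shows that matching the variance is the first step of an exact solution. We assume that for some $\ell<\infty$ and $0<\epsilon\le1$
\begin{equation}\label{eq:ass}
 \int_0^t|c(t,s)|\,ds\le\ell,\quad \int_t^\infty|c(t,s)|\,ds\le\ell\quad(t\ge0),\qquad 1+c\ge\epsilon,
\end{equation}
the last inequality being between operators on $L^2(0,\infty)$. For stationary noise this says that the correlation function is integrable and that the power spectrum is at least $\epsilon$. The colouring is measured by a single positive number
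\begin{equation}\label{eq:alpha}
 \alpha\ge2\ell/\epsilon .
\end{equation}
For $c=(\alpha/2\tau_c)e^{-|t-s|/\tau_c}$ this can be taken to be the correlation magnitude $\alpha$ of \citep{Moreno}, whatever the correlation time $\tau_c$.

The main result, Theorem \ref{thm:main}, is that under (\ref{eq:ass})
\begin{equation}\label{eq:intro}
 \Big|S(t)-\sum_{n=0}^N\omega_{N,n}\,s_n(t)\Big|\le A(A+1)\,q^{N+1}\;\Prob(T\le t)\qquad\text{for all }t\ge0,\ N\ge0.
\end{equation}
Here $s_0$ is the survival probability of a variance-matched white noise neuron, and $s_n$ is a $2n$-fold time integral of its absorbed transition kernel. The weights $\omega_{N,n}$ and the constants $A$ and $q<1$ are explicit and \emph{depend only on} $\alpha$. A fixed number of terms therefore gives a prescribed relative accuracy at all times and for all stimuli, however unlikely firing may be. To our knowledge no such result was available for coloured noise.

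Section \ref{sec:gauss} proves the underlying inequality for a general pair of Gaussian processes. Section \ref{sec:neuron} constructs the matched neuron, calculates the terms and treats Houben's input for every $r>0$. It also shows that the uniform control is lost if the variance is not matched.

\section{Variance-matched Gaussian processes}\label{sec:gauss}
Let $X$ and $X^0$ be independent, continuous, centred Gaussian processes on $[0,\infty)$ with covariances $C$ and $C_0$. Put $\Delta=C-C_0$ and $C_z=C_0+z\Delta$. For a kernel $K$, times $t_1<\dots<t_n$ and $f\in\mathbb C^n$, write
\[
 K[f]=\sum_{j,l}\bar f_j\,K(t_j,t_l)\,f_l,\qquad K^<(t,s)=K(t,s)\one_{s<t}.
\]
Inner products are conjugate-linear in their first argument. We call $X$ and $X^0$ \emph{matched with constants} $\Lambda>1$ and $h>0$ if, for all times and all $f$,
\begin{equation}\label{eq:matched}
\begin{gathered}
 C(t,t)=C_0(t,t),\qquad \Lambda^{-1}C_0[f]\le C[f]\le\Lambda C_0[f],\\
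 2\,|\Im\Delta^<[f]|\le h\,\big(C[f]+C_0[f]\big).
\end{gathered}
\end{equation}

The aim is to continue the survival probability from $z=0$ to $z=1$ through complex $z$. The total variation of a Gaussian density with complex covariance typically grows exponentially with the length of the time interval, so the cancellations in the integral have to be kept. For this we write the integral as a time-ordered product of operators. The ingredients are the standard Weyl operators \citep{Parthasarathy}. Complex Gaussian kernels arise from time ordering in the same way in influence functionals \citep{Feynman}, and Nelson \citep{Nelson} used operator bounds for Brownian motion with a complex diffusion constant.

\begin{lemma}\label{lem:weyl}
Let $\Gamma$ be a positive semidefinite Hermitian $n\times n$ matrix, and let $\Sigma$ be the complex symmetric matrix with $\Sigma_{jl}=\Gamma_{jl}$ for $j\ge l$. If $\phi_j(y)=\int e^{i\xi y}\pi_j(d\xi)$ for finite complex measures $\pi_j$, then
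\[
 \Big|\int_{\mathbb R^n}e^{-\frac12\xi^{\mathsf T}\Sigma\xi}\,\pi_1(d\xi_1)\cdots\pi_n(d\xi_n)\Big|\le\prod_{j=1}^n\sup|\phi_j| .
\]
\end{lemma}

\begin{proof}
For $\gamma\in\mathbb C^n$ define a unitary operator on $L^2(\mathbb R^n)$ by
\[
 (\mathcal W(\gamma)\varphi)(y)=e^{i\Re\gamma\cdot(y+\Im\gamma)}\varphi(y+2\Im\gamma),
\]
and let $\varphi_0(y)=(2\pi)^{-n/4}e^{-|y|^2/4}$. Direct substitution gives
\[
 \mathcal W(\gamma)\mathcal W(\gamma')=e^{-i\Im\langle\gamma,\gamma'\rangle}\mathcal W(\gamma+\gamma'),\qquad
 \langle\varphi_0,\mathcal W(\gamma)\varphi_0\rangle=e^{-|\gamma|^2/2}.
\]
Choose vectors with $\langle\gamma_j,\gamma_l\rangle=\Gamma_{jl}$. For real $\xi$ it follows that
\[
 \langle\varphi_0,\mathcal W(\xi_n\gamma_n)\cdots\mathcal W(\xi_1\gamma_1)\varphi_0\rangle
 =\exp\Big(-\frac12\sum_j\xi_j^2\Gamma_{jj}-\sum_{j>l}\xi_j\xi_l\Gamma_{jl}\Big)=e^{-\frac12\xi^{\mathsf T}\Sigma\xi}.
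\]
Each $\xi\mapsto\mathcal W(\xi\gamma_j)$ is a strongly continuous unitary group, hence equal to $e^{i\xi Y_j}$ for a self-adjoint $Y_j$. The integral in the lemma is therefore $\langle\varphi_0,\phi_n(Y_n)\cdots\phi_1(Y_1)\varphi_0\rangle$, and $\|\phi_j(Y_j)\|\le\sup|\phi_j|$ by the spectral theorem.
\end{proof}

The diagonal of a Hermitian matrix is real. So the lemma can be applied to $C_z$ for non-real $z$ only if the two variances agree.

\subsection{Survival probability at complex covariance}
Assume (\ref{eq:matched}) and set
\begin{equation}\label{eq:theta}
 p=\frac1{\Lambda-1},\qquad L=1+2p=\frac{\Lambda+1}{\Lambda-1},\qquad \theta=\arctan\frac1{hL}.
\end{equation}
The segment $[0,1]$ lies inside the open lens
\[
 \Omega=\Big\{z:\ \Big|\arg\frac{z+p}{1+p-z}\Big|<\theta\Big\}.
\]
Write $z=u+iv$, $u_-=u+p$ and $u_+=1+p-u$, so that $u_-+u_+=L$. The argument above is that of $u_-u_+-v^2+iLv$. Hence $z\in\Omega$ means
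\[
 hL^2|v|+v^2<u_-u_+ ,
\]
and then $u_\pm>0$ and $u_-u_+\le L\min(u_-,u_+)$. The kernels $C_{-p}=p(\Lambda C_0-C)$ and $C_{1+p}=p(\Lambda C-C_0)$ are positive semidefinite and add up to $C+C_0$. Since $LC_u=u_+C_{-p}+u_-C_{1+p}$,
\begin{equation}\label{eq:lens}
 C_u[f]\ge\frac{\min(u_-,u_+)}{L}\,(C+C_0)[f]\ge\Big(h|v|+\frac{v^2}{L^2}\Big)(C+C_0)[f],\qquad z\in\Omega .
\end{equation}
Let $\Gamma_z$ be the Hermitian matrix with entries $C_z(t_j,t_l)$ for $j\ge l$. As $\Delta$ vanishes on the diagonal, (\ref{eq:matched}) and (\ref{eq:lens}) give
\begin{equation}\label{eq:gamma}
 \Gamma_z[f]=C_0[f]+2\Re\big(z\Delta^<[f]\big)=C_u[f]-2v\Im\Delta^<[f]\ge\frac{v^2}{L^2}\,C_0[f].
\end{equation}

The margin in (\ref{eq:gamma}) allows the mean to be moved as well. Let $a$ and $b$ be continuous real functions, and suppose that for all times and all $f$
\begin{equation}\label{eq:shift}
 \Big|\sum_jf_j\,a(t_j)\Big|^2\le H^2C_0[f].
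\end{equation}
The main case is $a=0$, $H=0$. Fix $t$ and define, for $0\le u\le1$,
\begin{equation}\label{eq:F}
 F(u)=\Prob\big(\sqrt u\,X(s)+\sqrt{1-u}\,X^0(s)+u\,a(s)<b(s)\ \text{ for all }s\le t\big).
\end{equation}

\begin{proposition}\label{prop:bounded}
Under (\ref{eq:matched}) and (\ref{eq:shift}), $F$ has a holomorphic extension to $\Omega$ with $|F|\le e^{L^2H^2/2}$.
\end{proposition}

\begin{proof}
Take times $t_1<\dots<t_n$ in $[0,t]$ and smooth, compactly supported functions $\phi_j(y)=\int e^{i\xi y}\pi_j(d\xi)$ with $|\phi_j|\le1$. With $a_j=a(t_j)$, put
\[
 \Phi(z)=\int_{\mathbb R^n}\exp\Big(-\frac12C_z[\xi]+iz\sum_ja_j\xi_j\Big)\prod_j\pi_j(d\xi_j).
\]
By (\ref{eq:lens}) and (\ref{eq:shift}) the exponential is bounded on $\Omega\times\mathbb R^n$, so $\Phi$ is holomorphic on $\Omega$. For $z=u\in[0,1]$ it is the expectation of $\prod_j\phi_j$, evaluated on the process in (\ref{eq:F}) at the times $t_j$.

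Enlarge $\Gamma_z$ by an index $0$, with $\Gamma_{00}=L^2H^2$ and $\Gamma_{0j}=\Gamma_{j0}=va_j$. By (\ref{eq:gamma}) and (\ref{eq:shift}) the quadratic form of the enlarged matrix is at least
\[
 L^2H^2|f_0|^2-2|f_0||v|H\sqrt{C_0[f]}+\frac{v^2}{L^2}C_0[f]\ge0 .
\]
Apply Lemma \ref{lem:weyl} with the function $e^{iy}$ at index $0$ and the functions $\phi_j(y+ua_j)$ at the other indices. The integral in the lemma equals $e^{-L^2H^2/2}\Phi(z)$. Thus $|\Phi|\le e^{L^2H^2/2}$ on $\Omega$.

By Vitali's theorem, having a holomorphic extension to $\Omega$ with this bound is preserved under pointwise limits on $[0,1]$. We take three such limits. First let $\phi_j$ tend pointwise to the indicator of $(-\infty,b(t_j)-\delta]$. Next let the set of times increase to a dense subset of $[0,t]$. Finally let $\delta\downarrow0$. By continuity of the paths the result is $F$.
\end{proof}

\subsection{First-passage-time distribution}
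Write $F(z)=\sum_ns_nz^n$ near $z=0$. This series need not converge at $z=1$, so we sum it by a conformal change of variable, a classical device (see \citep{Barvinok} for a related use of analytic continuation). The function
\begin{equation}\label{eq:psi}
 \psi(w)=\frac{\Lambda}{\Lambda-1}\,\frac{J(w)-1}{J(w)+\Lambda},\qquad J(w)=\Big(\frac{1+w}{1-w}\Big)^{2\theta/\pi},
\end{equation}
satisfies $(\psi+p)/(1+p-\psi)=J/\Lambda$. It therefore maps the unit disc conformally onto $\Omega$, with $\psi(0)=0$. It takes the value $1$ where $J=\Lambda^2$, that is at $w=q$, with
\begin{equation}\label{eq:q}
 A=\Lambda^{\pi/\theta},\qquad q=\frac{A-1}{A+1}.
\end{equation}
Denote by $[w^j]$ the coefficient of $w^j$. Truncating the Taylor series of $F\circ\psi$ at order $N$ and setting $w=q$ gives
\begin{equation}\label{eq:SN}
 S_N=\sum_{n=0}^N\omega_{N,n}\,s_n,\qquad \omega_{N,n}=\sum_{j=n}^Nq^j\,[w^j]\,\psi(w)^n .
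\end{equation}
If a holomorphic function $F$ is bounded by $M$ on $\Omega$, so are all Taylor coefficients of $F\circ\psi$. Since $1-q=2/(A+1)$,
\begin{equation}\label{eq:cauchy}
 |F(1)-S_N|\le\tfrac12(A+1)\,M\,q^{N+1}.
\end{equation}

When $a=0$ the bound in Proposition \ref{prop:bounded} is exactly $1$, and this gives more. The function $Q=1-F\circ\psi$ then has non-negative real part in the disc, and it is real at $0$ and at $q$. Carath\'eodory's inequality gives $|[w^j]Q|\le2Q(0)$, and Harnack's inequality gives $A^{-1}Q(0)\le Q(q)\le AQ(0)$. The tail of the series at $w=q$ is thus at most $(A+1)q^{N+1}Q(0)\le A(A+1)q^{N+1}Q(q)$. We have proved the following.

\begin{theorem}\label{thm:gauss}
Let $X$ and $X^0$ be matched with constants $\Lambda$ and $h$. Let $b$ be any continuous boundary, and let $T$ and $T^0$ be the first times at which $X\ge b$ and $X^0\ge b$. Then, for all $t$ and $N$, with $S_N(t)$ formed from (\ref{eq:F}) with $a=0$,
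\begin{gather}
 A^{-1}\,\Prob(T^0\le t)\le\Prob(T\le t)\le A\,\Prob(T^0\le t),\label{eq:harnack}\\
 |\Prob(T>t)-S_N(t)|\le A(A+1)\,q^{N+1}\,\Prob(T\le t).\nonumber
\end{gather}
\end{theorem}

Unlike Slepian's inequality \citep{Slepian}, (\ref{eq:harnack}) is two-sided and needs no sign condition on $\Delta$. Unlike the normal comparison inequalities \citep{LiShao}, it contains no error summed over pairs of times.

\section{Extension to neurons with white plus coloured noise}\label{sec:neuron}
We now return to (\ref{eq:lif})--(\ref{eq:alpha}), with the voltage continued freely past the threshold. By Schur's test $\|c^<\|\le\ell$ and $\|c\|\le2\ell$. Increasing $\epsilon$ if necessary, we may assume $\epsilon\ge1-2\ell$, and then
\begin{equation}\label{eq:cbounds}
 (1+\alpha)^{-1}\le\epsilon\le1+c\le1+\alpha .
\end{equation}

\subsection{The matched Markov neuron}
Let $G_k$ be the integral operator with kernel $e(t,s)=e^{-k(t-s)}\one_{s\le t}$, and write $e_t=e(t,\cdot)$. The fluctuating part of $x/\sigma$ is $X=G_k\eta$, with covariance $C(t,s)=\langle e_t,(1+c)e_s\rangle$. Its variance is
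\begin{equation}\label{eq:nu}
 \nu(t)=\int_0^te^{-2k(t-s)}\big(1+2\chi(s)\big)\,ds,\qquad \chi(t)=\int_0^te^{-k(t-s)}c(t,s)\,ds .
\end{equation}
Note that $|\chi|\le\ell$ and $\nu\ge\epsilon\nu_0$, where $\nu_0(t)=\|e_t\|^2$ is the variance for white noise. Define
\begin{equation}\label{eq:kappa}
 \beta=\chi/\nu,\qquad\kappa=k-\beta,\qquad\text{so that}\qquad\nu'=1-2\kappa\nu .
\end{equation}
These functions are continuous on $[0,\infty)$, with $\beta(0)=c(0,0)$. By (\ref{eq:kappa}) the Markov process
\[
 dX^0=-\kappa(t)X^0\,dt+dW,\qquad X^0(0)=0,
\]
also has variance $\nu$. It is the Markovian projection of $X$ in the sense of Gy\"ongy \citep{Gyongy}. Let $G_\kappa$ have kernel $g(t,s)=\exp(-\int_s^t\kappa)\one_{s\le t}$, and write $g_t=g(t,\cdot)$. Then $C_0(t,s)=\langle g_t,g_s\rangle=g(t,s)\nu(s)$ for $s\le t$.

\begin{lemma}\label{lem:match}
$X$ and $X^0$ are matched with constants $\Lambda=(1+\alpha)^3$ and $h=3\alpha/2$.
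\end{lemma}

\begin{proof}
\emph{A Hardy inequality.} Let $\tau(t)=\int_1^tds/\nu(s)$. By (\ref{eq:kappa}) the operator $\nu^{-1}G_\kappa$ has kernel
\[
 \frac{1}{\sqrt{\nu(t)\nu(s)}}\;e^{-(\tau(t)-\tau(s))/2}\,\one_{s\le t}.
\]
The unitary map $\varphi\mapsto\sqrt\nu\,\varphi$ from $L^2(dt)$ to $L^2(d\tau)$ turns it into a convolution on the range of $\tau$, with Fourier multiplier $(\frac12+i\omega)^{-1}$. This multiplier has modulus at most $2$, and one minus it has modulus $1$. The same argument applies when $c=0$. Hence, on $L^2(0,\infty)$,
\begin{equation}\label{eq:hardy}
 \|\nu^{-1}G_\kappa\|\le2,\qquad\|\nu_0^{-1}G_k\|\le2,\qquad\|U\|\le1,\quad\text{where }U=1-\nu^{-1}G_\kappa .
\end{equation}
In particular $\|\beta G_\kappa\|\le2\ell\le\alpha$ and $\|\beta G_k\|\le2\ell/\epsilon\le\alpha$.

\emph{The constant $\Lambda$.} Differentiating $e(t,t')g(t',s)$ and $g(t,t')e(t',s)$ in $t'$ gives the kernel identities
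\begin{equation}\label{eq:resolvent}
 G_\kappa-G_k=G_k\beta G_\kappa=G_\kappa\beta G_k .
\end{equation}
So $V=1-\beta G_k$ has inverse $1+\beta G_\kappa$, both have norm at most $1+\alpha$, and $e_t=V^*g_t$. Define $D$ by
\begin{equation}\label{eq:D}
 1+D=V(1+c)V^*,\qquad\text{so that}\qquad\Lambda^{-1}\le1+D\le\Lambda
\end{equation}
by (\ref{eq:cbounds}). With $e_f=\sum_jf_je_{t_j}$ and $g_f=\sum_jf_jg_{t_j}$ we have
\[
 C_0[f]=\|g_f\|^2,\qquad C[f]=\langle e_f,(1+c)e_f\rangle=\langle g_f,(1+D)g_f\rangle .
\]
This gives the second condition in (\ref{eq:matched}).

\emph{The constant $h$.} By the definition of $\chi$, the function $(c^<-\chi)e_s$ vanishes on $[0,s]$. Thus $\langle e_t,(c^<-\chi)e_s\rangle=0$ for $t\le s$. For $t>s$, adding the vanishing term with $t$ and $s$ exchanged gives $\langle e_t,(c-2\chi)e_s\rangle$. By (\ref{eq:nu}) we obtain
\begin{equation}\label{eq:B1}
 \langle e_t,(c^<-\chi)e_s\rangle=\big[C(t,s)-e(t,s)\nu(s)\big]\one_{s<t}.
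\end{equation}
Next, $(Ug_s)(t')=g(s,t')-C_0(t',s)/\nu(t')$ vanishes for $t'<s$ and equals $-g(t',s)\nu(s)/\nu(t')$ for $t'>s$. By (\ref{eq:resolvent}),
\begin{equation}\label{eq:B2}
 \langle e_t,\chi Ug_s\rangle=\big[e(t,s)-g(t,s)\big]\nu(s)\,\one_{s<t}.
\end{equation}
The sum of (\ref{eq:B1}) and (\ref{eq:B2}) is $\Delta^<(t,s)$. Therefore
\[
 \Delta^<[f]=\langle e_f,(c^<-\chi)e_f\rangle+\langle e_f,\chi Ug_f\rangle .
\]
The term $\langle e_f,\chi e_f\rangle$ is real, so
\[
 2|\Im\Delta^<[f]|\le2\ell\|e_f\|^2+2\ell\|e_f\|\|g_f\|\le3\ell\|e_f\|^2+\ell\|g_f\|^2\le\frac{3\ell}{\epsilon}(C+C_0)[f].\qedhere
\]
\end{proof}

\subsection{Terms of the series}
Let $y=(x-x_c)/\sigma$, with mean $\bar y$ and initial value $y_0<0$. Then (\ref{eq:lif}) becomes
\[
 \frac{dy}{dt}=-\kappa y+\mu+\zeta,\qquad\mu=\bar y'+\kappa\bar y,\qquad\zeta=\eta-\beta X=V\eta .
\]
The residual noise $\zeta$ has covariance $\delta(t-s)+D(t,s)$. By (\ref{eq:D}), $D$ is the locally bounded kernel
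\[
 D(t,s)=c(t,s)-\beta(t)\,[(1+c)e_t](s)-\beta(s)\,[(1+c)e_s](t)+\beta(t)\beta(s)C(t,s).
\]
Split $\mu=\mu_0+\mu_1$ into continuous parts, with $\mu_1\in L^2(0,\infty)$. We expand around the reference neuron
\begin{equation}\label{eq:ref}
 dy^0=(-\kappa y^0+\mu_0)\,dt+dW,\qquad y^0(0)=y_0,
\end{equation}
which fires at the first time $T^0$ at which $y^0=0$. The choice $\mu_1=0$ matches both mean and variance. Other choices can simplify (\ref{eq:ref}).

In (\ref{eq:F}) take $a=G_\kappa\mu_1$ and $b=a-\bar y$. Then $F(0)=\Prob(T^0>t)$ and $F(1)=S(t)$. Condition (\ref{eq:shift}) holds with $H=\|\mu_1\|$, because $\sum_jf_ja(t_j)=\langle\mu_1,g_f\rangle$.

Let $P_{s,t}\varphi(y)=\E[\varphi(y^0(t));\ y^0<0\text{ on }[s,t]\mid y^0(s)=y]$ be the absorbed transition operator of (\ref{eq:ref}). With $\partial=\partial/\partial y$, put
\[
 R_j(t_1,\dots,t_j;t)=\big(P_{0,t_1}\,\partial P_{t_1,t_2}\,\partial\cdots\partial P_{t_j,t}\,1\big)(y_0).
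\]
Let $\Pi_{n,j}(t_1,\dots,t_j)$ be the following sum over all partitions of $\{1,\dots,j\}$ into $n$ blocks of size one or two. Each partition contributes the product of $\mu_1(t_i)$ over its blocks $\{i\}$ and of $D(t_i,t_l)$ over its blocks $\{i,l\}$.

\begin{lemma}\label{lem:terms}
The Taylor coefficients of $F$ at $0$ are $s_0(t)=\Prob(T^0>t)$ and the absolutely convergent integrals
\begin{equation}\label{eq:terms}
 s_n(t)=\sum_{j=n}^{2n}\ \int_{0<t_1<\dots<t_j<t}\Pi_{n,j}\,R_j\;dt_1\cdots dt_j,\qquad n\ge1 .
\end{equation}
\end{lemma}

For $\mu_1=0$ only $j=2n$ contributes. For example, $s_1$ is then the integral of $D(t_1,t_2)R_2(t_1,t_2;t)$.

\begin{proof}
We first derive the Wiener chaos expansion of $\one_{T^0>t}$, by the method of Veretennikov and Krylov \citep{Veretennikov} (see \citep{Dorogovtsev} for absorbed Brownian motion). After division by $g(\cdot,0)$ and a change of clock, $y^0$ is a Brownian motion with a continuous deterministic drift, absorbed at $0$. So the standard parabolic estimates apply: for bounded $\varphi$ and $s<t$, the function $P_{s,t}\varphi$ solves the backward equation classically in $y<0$, and $\partial P_{s,t}\varphi$ is bounded.

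The bounded martingale $\one_{T^0>s}P_{s,t}\varphi(y^0(s))$ is a stochastic integral against $W$. Its integrand is given by It\^o's formula before $T^0$ and is zero afterwards. Thus
\[
 \one_{T^0>t}\,\varphi(y^0(t))=P_{0,t}\varphi(y_0)+\int_0^t\one_{T^0>s}\,(\partial P_{s,t}\varphi)(y^0(s))\,dW(s).
\]
The integrand has the same form as the left side, so the identity can be iterated, starting from $\varphi=1$. After $j+1$ steps the remainder is a $(j+1)$-fold It\^o integral, which is orthogonal to the chaoses of order at most $j$. Hence, in $L^2$,
\begin{equation}\label{eq:chaos}
 \one_{T^0>t}=s_0(t)+\sum_{j\ge1}\ \int_{0<t_1<\dots<t_j<t}R_j\;dW(t_1)\cdots dW(t_j).
\end{equation}

Now restrict $\mu_1$ and $D$ to $[0,t]$. With $I_j$ the multiple Wiener integral, set
\[
 Z_u=\sum_{i,l\ge0}\frac{u^{i+l}}{i!\,l!\,2^l}\,I_{i+2l}\big(\mu_1^{\otimes i}\otimes D^{\otimes l}\big).
\]
Let $\|D\|_t$ be the norm of $D$ in $L^2([0,t]^2)$. Since $\|I_j(\varphi)\|\le\sqrt{j!}\,\|\varphi\|$ and $(i+2l)!\le3^{i+2l}\,i!\,l!^2$, the $(i,l)$ term has $L^2$ norm at most
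\[
 \frac{(\sqrt3\,uH)^i}{\sqrt{i!}}\Big(\frac32\,u\,\|D\|_t\Big)^l .
\]
So the series converges in $L^2$ for small $u\ge0$. Pairing it with the chaos expansion of an exponential gives, for real $\varphi\in L^2(0,t)$,
\[
 \E\big[Z_u\,e^{i\int\varphi\,dW}\big]=\exp\Big(iu\langle\mu_1,\varphi\rangle-\frac12\langle\varphi,(1+uD)\varphi\rangle\Big).
\]
Hence $Z_u\,d\Prob$ is the law under which $dW/dt$ is Gaussian with mean $u\mu_1$ and covariance $1+uD$. Under this law $X^0$ has mean $ua$ and covariance $C_u$, so $F(u)=\E[Z_u\one_{T^0>t}]$.

Symmetrising the kernels shows that the coefficient of $u^n$ in $Z_u$ is the sum over $j$ of the iterated It\^o integrals of $\Pi_{n,j}$. The It\^o isometry and (\ref{eq:chaos}) give (\ref{eq:terms}). Both factors in each integrand are square integrable.
\end{proof}

\begin{theorem}\label{thm:main}
Let the noise in (\ref{eq:lif}) satisfy (\ref{eq:noise})--(\ref{eq:alpha}). Put $\Lambda=(1+\alpha)^3$ and $h=3\alpha/2$, and define $L$, $A$, $q$ and $\omega_{N,n}$ by (\ref{eq:theta}) and (\ref{eq:psi})--(\ref{eq:SN}). Let $S_N(t)=\sum_{n\le N}\omega_{N,n}s_n(t)$, with the terms of Lemma \ref{lem:terms}. Then the following hold for every $k\ge0$, $\sigma>0$, $x_0<x_c$, continuous $m$, $t\ge0$ and $N\ge0$.
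\begin{enumerate}
\item[(i)] For $\mu_1=0$, the comparison (\ref{eq:harnack}) holds and
\[
 |S(t)-S_N(t)|\le A(A+1)\,q^{N+1}\,\Prob(T\le t).
\]
\item[(ii)] For any continuous $\mu_1\in L^2(0,\infty)$,
\[
 |S(t)-S_N(t)|\le\tfrac12(A+1)\,e^{L^2\|\mu_1\|^2/2}\,q^{N+1}.
\]
\item[(iii)] For $\mu_1=0$, the total variation of $S-S_N$ on $[0,t]$ is at most
\[
 \tfrac12(A+1)\,e^{\|D\|_t^2/4h^2}\,q^{N+1}.
\]
In particular the densities $-S_N'$ converge to $-S'$ in $L^1(0,t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:match} and \ref{lem:terms}, part (i) is Theorem \ref{thm:gauss}, and part (ii) is Proposition \ref{prop:bounded} combined with (\ref{eq:cauchy}).

For (iii), let $d_j$ be the eigenvalues of $D$ on $L^2(0,t)$, and let $\xi_j$ be the coordinates of $dW/dt$ in an orthonormal eigenbasis. By (\ref{eq:D}) and the argument for (\ref{eq:lens}), $1+ud_j>h|v|$ on $\Omega$. The functions
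\[
 Z_z^{(n)}=\prod_{j\le n}(1+zd_j)^{-1/2}\exp\frac{zd_j\xi_j^2}{2(1+zd_j)}
\]
are therefore holomorphic on $\Omega$ with values in $L^1$, and
\[
 \E|Z_z^{(n)}|=\prod_{j\le n}\Big(1+\frac{v^2d_j^2}{(1+ud_j)^2}\Big)^{1/4}\le e^{\|D\|_t^2/4h^2}.
\]
For $z=u\in[0,1]$, Kakutani's theorem shows that they converge in $L^1$ to the density of the Gaussian noise with covariance $1+uD$. By Vitali's theorem, the expectation under this noise of any path functional on $[0,t]$ that is bounded by $1$ extends to $\Omega$ with the same bound. Apply (\ref{eq:cauchy}) to the functionals $\sum_j\pm\one_{t_{j-1}<T\le t_j}$, and take the supremum over signs and partitions of $[0,t]$.
\end{proof}

Since $\E e^{-\lambda T}=\lambda\int_0^\infty e^{-\lambda t}\Prob(T\le t)\,dt$, the relative error bound in (i) carries over to the Laplace transform, for all $\lambda>0$ at once.

\subsection{White plus Wiener input}
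The neuron of \citep{Houben} is
\begin{equation}\label{eq:houben}
 dx=-kx\,dt+\sigma(rW\,dt+dW),\qquad W(0)=0,
\end{equation}
where we take $k,r>0$ and put $\rho=r/k$. Its input correlations are not integrable, but Houben's factorisation removes this obstacle. It gives $x=x_0e^{-kt}+\sigma X$ with
\[
 dX/dt=B\,dW/dt,\qquad B=1+(r-k)G_k .
\]
This is an instance of (\ref{eq:lif}) with leak \emph{zero}, stimulus $-kx_0e^{-kt}$ and $1+c=BB^*$, that is
\[
 c(t,s)=(r-k)\,e^{-k(t-s)}\Big[1+\frac{\rho-1}{2}\big(1-e^{-2ks}\big)\Big],\qquad s\le t.
\]
The operators $B^{\pm1}$ are causal convolutions with multipliers $[(r+i\omega)/(k+i\omega)]^{\pm1}$. So $1+c$ lies between $\min(1,\rho^2)$ and $\max(1,\rho^2)$. Condition (\ref{eq:ass}) holds with $\epsilon=\min(1,\rho^2)$ and $\ell=|\rho-1|\max(1,\frac{\rho+1}2)$, and we may take
\begin{equation}\label{eq:alphaH}
 \alpha=\rho^2-1\quad(\rho>1),\qquad\alpha=2(1-\rho)/\rho^2\quad(\rho<1),
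\end{equation}
and any $\alpha>0$ for $\rho=1$. The coefficients of the reference neuron are
\[
 \nu'=\big[\rho+(1-\rho)e^{-kt}\big]^2,\qquad\kappa=\frac{1-\nu'}{2\nu},\qquad
 \mu=\frac{(\kappa-k)x_0e^{-kt}-\kappa x_c}{\sigma}.
\]
As $\kappa$ is bounded and $O(1/t)$, the whole of $\mu$ lies in $L^2(0,\infty)$, and we can choose $\mu_0=0$. The drift in (\ref{eq:ref}) is then odd about the threshold, so the method of images is exact. The kernel of $P_{s,t}$ on $y,y'<0$ is
\begin{equation}\label{eq:images}
 \frac{1}{\sqrt{2\pi\nu_{s,t}}}\Big[\exp\Big(-\frac{(y'-g(t,s)y)^2}{2\nu_{s,t}}\Big)-\exp\Big(-\frac{(y'+g(t,s)y)^2}{2\nu_{s,t}}\Big)\Big],
\end{equation}
with $\nu_{s,t}=\nu(t)-g(t,s)^2\nu(s)$.

We can also bound the error of the replacement made in \citep{Houben}, in which $X$ becomes the time-changed Brownian motion $W(\nu(t))$. For that pair $C_0[f]=\langle e_f,\nu'e_f\rangle$, now with $e_t=\one_{[0,t]}$. The function $\nu'$ obeys the same bounds as $1+c$, and the ratio of these bounds is at most $1+\alpha$. Moreover, (\ref{eq:B1}) with leak zero is exactly $\Delta^<$, so
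\[
 2|\Im\Delta^<[f]|\le2\ell\|e_f\|^2\le(\ell/\epsilon)\,(C+C_0)[f].
\]
The pair is therefore matched with constants $1+\alpha$ and $\alpha/2$. Theorems \ref{thm:main}(ii) and \ref{thm:gauss} now give the following.

\begin{corollary}\label{cor:houben}
Consider (\ref{eq:houben}) with any $r,k,\sigma>0$ and $x_0<x_c$. Form $S_N$ from (\ref{eq:terms}) with $\mu_1=\mu$ and the image kernel (\ref{eq:images}). Then $S_N\to S$ geometrically, uniformly on $[0,\infty)$.

For $r\ne k$, the probabilities that $x$ and $x_0e^{-kt}+\sigma W(\nu(t))$ reach $x_c$ by any given time differ by a factor of at most
\[
 (1+\alpha)^{\pi/\arctan(2/(2+\alpha))}=1+8|\rho-1|+O(|\rho-1|^2)\qquad(\rho\to1),
\]
with $\alpha$ from (\ref{eq:alphaH}), whatever the values of $x_0$, $x_c$ and $\sigma$.
\end{corollary}

The second statement concerns only the replacement of the process. It does not cover the further matching of transient and steady-state densities in \citep{Houben}. For $r=k$ we have $D=0$, and (\ref{eq:terms}) reduces to the known expansion for Brownian motion with an exponentially moving boundary \citep{Daniels,Hobson,Urdapilleta}.

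\subsection{Stationary input}
Now let $k>0$ and $c=c(t-s)$, and let the stimulus be constant, so that we may take $m=0$. By (\ref{eq:nu}), the functions $\chi$, $\nu$, $\kappa$ and $\mu$ converge exponentially fast as $t\to\infty$, with $\kappa_\infty=1/(2\nu_\infty)>0$. Let $\lambda>0$ solve $(\lambda^2)'=2\kappa_\infty-2\kappa\lambda^2$ with $\lambda(0)=1$. Then $\lambda\to1$ exponentially fast, so the choice $\mu_0=\mu_\infty/\lambda$ leaves $\mu_1\in L^2$.

With this choice $y^0/\lambda$, run on the clock $\int\lambda^{-2}dt$, is a white noise LIF neuron with constant leak $\kappa_\infty$ and constant input $\mu_\infty$. Theorem \ref{thm:main}(ii) thus expresses $S$, uniformly in time, through the absorbed Ornstein--Uhlenbeck kernel of the classical theory.

The usual expansion, as in \citep{Walter}, scales the coloured part of the input instead, and so does not keep the variance fixed. It has no analogue of Proposition \ref{prop:bounded}.

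\begin{proposition}\label{prop:unmatched}
In the stationary setting above, suppose that the colouring changes the stationary variance, that is $\chi_\infty\ne0$. For small real $u$ let $\widetilde F_{t,x_c}(u)$ be the survival probability when the noise has covariance $\delta+uc$. As $t$ and $x_c$ vary, these functions are not equicontinuous at $u=0$. In particular they have no uniformly bounded holomorphic extensions to any disc around $0$.
\end{proposition}

\begin{proof}
Up to a term that decays like $e^{-kt}$, the free voltage is a stationary Gaussian process with variance $\sigma^2(1+2u\chi_\infty)/2k$. Its correlation function is Lipschitz and tends to zero. For such a process the maximum over $[0,t]$, divided by $\sqrt{2\log t}$, tends almost surely to the standard deviation \citep{Pickands}. Take $x_c=\sigma\sqrt{(\log t)/k}$ and let $t\to\infty$. Then $\widetilde F_{t,x_c}(u)$ tends to $0$ if $u\chi_\infty>0$ and to $1$ if $u\chi_\infty<0$.
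\end{proof}

\section{Discussion}
This letter reduces the first-passage problem of a leaky neuron, driven by a Gaussian noise satisfying (\ref{eq:ass}), to integrals over a one-dimensional white noise problem. The truncation error is controlled by the single number $\alpha$. The result also explains why it is useful to insert the true variance into a Markov formula. Equal variances allow the interpolating covariance to be completed to a Hermitian matrix, which keeps the continued survival probability in the unit disc at all times and thresholds.

The constants are not claimed to be sharp. For weak colouring $q\sim6\alpha$, but for strong colouring $\log A$ grows like $\alpha\log\alpha$, and the guaranteed rate is then very slow. The white component of the noise is used in Lemma \ref{lem:match}, so an input that is entirely filtered is not covered. The relative bound concerns $\Prob(T\le t)$. In the far tail, where $S(t)$ is small, it is only an absolute bound on the error in $S$.

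There remains the question, raised in \citep{Houben}, of a noise that is not reset by a spike. The spike train in a finite window is still a functional of the free voltage. The proof of Theorem \ref{thm:main}(iii) therefore shows that the same weights sum the expansion of any bounded statistic of that train, with a constant that grows with the window. However, the event of a spike in a given bin is no longer a product of conditions at single times, so Lemma \ref{lem:weyl} does not apply to it directly. Whether a bound like (\ref{eq:intro}) holds for the stationary firing rate is left open.

\end{document}
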